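# The Price of Non-negative Bellman Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketch dynamic programming updates a finite summary of the return distribution by multiplying it by matrices of Bellman coefficients. In categorical dynamic programming these matrices are stochastic, but in general they have negative entries. We determine what the negative entries are worth. Suppose the normalised return distribution must be recovered to Wasserstein accuracy $\varepsilon$ from features known to $b\gtrsim\log(1/\varepsilon)$ bits. With signed coefficients this takes $\Theta(1/\varepsilon)$ features. We prove that with non-negative coefficients, at long horizons, it takes $\Theta(1/\varepsilon+1/(b\varepsilon^2))$ features, optimised over all features and decoders. At every horizon $H$, stochastic coefficients need $\min\{\varepsilon^{-2},\sqrt H/\varepsilon\}$ features up to a power of $b$, so categorical dynamic programming is nearly optimal in its class.

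## 1 Introduction

Distributional reinforcement learning predicts the law of the return, and so needs a finite representation of that law (Bellemare et al., 2017). Wenliang et al. (2024) proposed representing it by a mean embedding, updated linearly through one matrix $B_r$ of *Bellman coefficients* for each reward $r$. One motivation for their algorithm, Sketch-DP, is that a neural circuit could plausibly carry out such an update.

Some instances of this framework only move probability mass between coordinates. Categorical dynamic programming is one. The indicator features for which Wenliang et al. prove a concrete error bound give another, after passing from cumulative indicators to bins. Such updates are automatically stable, and need only excitatory connections. The framework also allows coefficients of either sign, and it is natural to ask what this freedom achieves. Could well-chosen non-negative coefficients, followed by a sufficiently clever decoder, do equally well?

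We show that they cannot, and quantify the gap. The main contributions are two lower bounds, which allow arbitrary features and arbitrary non-linear decoders. The first covers all non-negative coefficients, and is sharp up to constants at long horizons. The second covers stochastic coefficients at every horizon. At logarithmic precision it shows that negative entries save a factor $\min\{\sqrt H,1/\varepsilon\}$ over the best stochastic scheme, up to logarithms. The matching upper bounds follow from known approximation results.

## 2 Background

We consider policy evaluation, and so work with Markov reward processes (MRPs). Each has finitely many states, possibly including terminal ones, and finitely many reward values in $[0,1]$. The discount is $\gamma\in[0,1)$ and the horizon is $H=1/(1-\gamma)$. We write $\eta(x)$ for the law, from state $x$, of the normalised return
$$G=H^{-1}\sum_{t\ge0}\gamma^tR_t\in[0,1].$$
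A reward $r$ acts on returns by $f_r(g)=r/H+\gamma g$. Errors are measured in the 1-Wasserstein distance $W_1$.

### 2.1 Sketch dynamic programming

Given features $\phi:[0,1]\to\mathbb R^m$, Wenliang et al. (2024) fit $B_r$ by least squares so that $\phi(f_r(g))\approx B_r\phi(g)$. They then iterate
$$U(x)\leftarrow\mathbb E_x[B_R\,U(X')].\tag{Sketch-DP}$$
We start every state at a vector $u_0$, usually $\phi(0)$, and hold terminal states at $u_0$.

### 2.2 Polynomial sketches

If the features form a basis of the polynomials of degree less than $m$, the fit is exact (Sobel, 1982; Rowland et al., 2019). The $k$-th iterate is then the embedding of the $k$-step truncated return. Hence Sketch-DP converges to $\mathbb E_x[\phi(G)]$.

## 3 Sketch schemes and their signs

So that the lower bounds apply broadly, we do not require the coefficients to come from a regression, or even from a feature map.

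**Definition 3.1 (Sketch schemes).** A *scheme* of dimension $m$ consists of $u_0\in\mathbb R^m$ and real $m\times m$ matrices $(B_r)_{r\in[0,1]}$ such that $\|B_{r_n}\cdots B_{r_1}u_0\|_\infty\le1$ for all $n\ge0$ and all rewards. It is *non-negative* if $u_0$ and all $B_r$ have non-negative entries. It is *stochastic* if $u_0$ and all columns of each $B_r$ are probability vectors.

**Definition 3.2 (Accuracy).** A scheme is *$(\varepsilon,b)$-accurate* if there is a decoder $\iota:\mathbb R^m\to\mathscr P([0,1])$ with the following property. On every MRP, Sketch-DP converges to some $U$, and for every state $x$,
$$\|u-U(x)\|_\infty\le2^{-b}\quad\Longrightarrow\quad W_1(\iota(u),\eta(x))\le\varepsilon .$$

The scheme and decoder may depend on $\gamma,\varepsilon,b$, but not on the MRP. Let $m_\pm\le m_+\le m_{\rm st}$ be the least dimensions of an accurate scheme that is unrestricted, non-negative and stochastic, respectively.

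Throughout, $\varepsilon$ is below a small absolute constant and $b\ge12\log_2(1/\varepsilon)$. In particular, $b$ is large. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Theorem 3.3 (Non-negative coefficients).** *At every horizon, $c/\varepsilon\le m_\pm\le C/\varepsilon$, and*
$$c\Big(\frac1\varepsilon+\min\Big\{H,\frac1{b\varepsilon^2}\Big\}\Big)\le m_+\le m_{\rm st}\le C\Big(\frac1\varepsilon+\frac1{b\varepsilon^2}\Big).$$
*The two sides have the same order whenever $H\ge1/(b\varepsilon^2)$.*

**Theorem 3.4 (Stochastic coefficients).** *At every horizon,*
$$\frac c{b^6}\min\Big\{\frac1{\varepsilon^2},\frac{\sqrt H}\varepsilon\Big\}\le m_{\rm st}\le C\min\Big\{\frac1{\varepsilon^2},\frac{\sqrt H}\varepsilon\Big\}.$$

At long horizons a non-negative scheme can therefore trade dimension against precision, but the product $mb$ is always at least $c/\varepsilon^2$. A signed scheme achieves $mb=O(\varepsilon^{-1}\log(1/\varepsilon))$.

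**Remark 3.5 (The role of precision).** In exact arithmetic, Sketch-DP does not depend on the basis chosen for the features (Wenliang et al., 2024). The first two schemes below differ only by a change of basis when their degrees agree, and one of them is stochastic. So signs matter only at finite precision, and the eigenvalues of $B_r$ cannot detect the difference. Theorem 3.3 also holds for relative errors $|u_i-U_i(x)|\le2^{-b}|U_i(x)|$; see Appendix A.1.

### 3.1 Three schemes at work

The following schemes prove all the upper bounds. For the first two, let $\iota(u)$ be any distribution whose embedding is within $2^{-b}$ of $u$, if one exists. Suppose that every 1-Lipschitz function is, up to an additive constant, uniformly within $\varepsilon/4$ of some $a^\top\phi$ with $\|a\|_1\le A$. Kantorovich duality then gives
$$W_1(\iota(u),\eta(x))\le\varepsilon/2+2^{1-b}A.\tag{1}$$

**Chebyshev features.** Take $\phi_i(g)=T_i(2g-1)$ for $0\le i\le k=\lceil C/\varepsilon\rceil$. Jackson's theorem supplies an approximating polynomial of degree $k$ that is bounded by 2. Its Chebyshev coefficients are bounded by 4, so $A=4(k+1)$ and the right side of (1) is at most $\varepsilon$. This rate is known (Musco et al., 2025; Bringas Miranda et al., 2026).

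**Bernstein features.** Take $\phi_i(g)=\binom di g^i(1-g)^{d-i}$ for $0\le i\le d$. This is the law of the number of ones among $d$ independent Bernoulli$(g)$ bits. Keep each bit with probability $\gamma$, and otherwise redraw it as Bernoulli$(r)$. The new bits are independent Bernoulli$(f_r(g))$. Thus $B_r$ is the transition matrix of the count, and the scheme is stochastic.

Vinayak et al. (2019, Proposition 4.2) show that, for $k<d$, every 1-Lipschitz function is, up to an additive constant, uniformly within $C/k$ of some $a^\top\phi$ with $\|a\|_\infty\le\sqrt k\,(d+1)e^{k^2/d}$. Take $k=\lceil4C/\varepsilon\rceil$ and $d=k+\lceil4k^2/b\rceil$. The last term of (1) is then at most $C\varepsilon^{-9/2}2^{-b/2}\le\varepsilon/2$.

**Categorical dynamic programming.** Place atoms $z_i$ on $[0,1]$ with spacing $h=1/(m-1)$, and start at the atom 0. Column $i$ of $B_r$ rounds $f_r(z_i)$ to its two neighbouring atoms without bias. The iteration converges (Rowland et al., 2018).

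Given the rewards, the rounding errors are martingale differences. Since $|f_r(z_i)-z_i|\le1/H$, each has variance at most $\min\{h^2,h/H\}$. As $\sum_t\gamma^{2t}\le H$, the limit is within $\min\{h\sqrt H,\sqrt h\}$ of $\eta(x)$ in $W_1$. Decoding $u$ to a probability vector within $2^{-b}$ of it adds at most $2^{1-b}m$. This gives the upper bound in Theorem 3.4.

**Remark 3.6 (One inhibitory unit suffices).** Use the features $(1+T_i(2g-1))/2$ for $0\le i\le k$, and append their average as an extra feature. Add a large $M$ to every entry in the first $k+1$ columns of $B_r$, and set every entry of the last column to $-(k+1)M$. The added terms cancel on embeddings, so a single negative column restores dimension $O(1/\varepsilon)$. This device is due to Parisien et al. (2008).

## 4 Lower-bound analysis

Any finitely supported law on non-empty reward words $(R_1,\dots,R_n)$ is realised by an MRP that emits $R_n,\dots,R_1$ and then terminates. Its initial state has sketch $U=\mathbb E[B_{R_n}\cdots B_{R_1}u_0]$. Applying the decoder to the midpoint of two such sketches shows that an accurate scheme satisfies
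$$W_1(\eta,\eta')>2\varepsilon\quad\Longrightarrow\quad\|U-U'\|_\infty>2^{1-b}.\tag{2}$$

A standard dimension count follows. Take $m+2$ words whose returns are equally spaced from $0$ to $1/2$. Their sketches are affinely dependent, so two mixtures with disjoint supports have the same sketch. These mixtures are at least $1/(2m+2)$ apart in $W_1$, and hence
$$m_\pm\ge c/\varepsilon.\tag{3}$$

To improve on this for non-negative schemes, we consider episodes in which every reward is 1. The scheme must then act as a clock that measures the length of the episode. We show that such a clock must sustain many oscillations with little damping, and that a non-negative matrix needs many coordinates to do so.

Call a non-negative matrix $P$ *balanced* if $Pw\le\rho w$ and $P^\top w\le w$ for some vector $w>0$ and some $\rho<1$. The Schur test then gives $\|P\|_2\le\sqrt\rho<1$. For positive integers $N,L$, put
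$$\theta=2\pi N/L,\qquad\zeta_j=e^{2\pi\mathrm ij/L}\quad(2N<j\le3N).$$
Given $P$ and a vector $y$, let $V$ be the matrix with columns $(\zeta_jI-P)^{-1}y$. Let $\kappa$ be the condition number of $V^*V$.

The first step turns accuracy into a bound on $\kappa$.

**Proposition 4.1 (Accuracy to conditioning).** *There is an absolute $c_1\in(0,1)$ with the following property. Let $N=\lfloor c_1/\varepsilon\rfloor$ and $40N\le L\le H$. If $m_+\le L$, then there are a balanced matrix $P$ of size at most $m_+$ and a vector $y$ with $\kappa\le C4^bL^7$.*

The second step finds a subspace on which $P$ rotates with little damping. It needs only a bound on $\log\kappa$, which is why the theorem depends on $b$ rather than on $2^b$.

**Proposition 4.2 (Conditioning to rotation).** *There is an absolute $\theta_0\in(0,1/100)$ with the following property. Suppose $\|P\|_2<1$, $\theta\le\theta_0$ and $\log(2\kappa/\theta^2)\le N\theta$. Let $n=\lceil1/\theta\rceil$. Then some complex orthogonal projection $\Pi$ satisfies*
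$$\operatorname{Re}\operatorname{tr}\Pi(I-P)\le16N\theta^2,\qquad\operatorname{Re}\operatorname{tr}\Pi(I-P^n)\ge N/10 .$$

The third step limits how much rotation a non-negative matrix can support. The subspace need not be invariant under $P$.

**Proposition 4.3 (Rotation to dimension).** *Let $P$ be a balanced $m\times m$ matrix. For every orthogonal projection $\Pi$ on $\mathbb C^m$ and every $n\ge1$,*
$$\big(\operatorname{Re}\operatorname{tr}\Pi(I-P^n)\big)^2\le2nm\,\operatorname{Re}\operatorname{tr}\Pi(I-P).$$

The three propositions are proved in Appendix A. Together they give the first theorem.

*Proof of Theorem 3.3.* By Section 3.1 and (3), it remains to show that $m_+\ge c\min\{H,1/(b\varepsilon^2)\}$. Let $N=\lfloor c_1/\varepsilon\rfloor$ and $L=\lfloor\min\{H,c_2N^2/b\}\rfloor$, where $c_2\in(0,1)$ is chosen below. If $L<2\pi N/\theta_0$, then (3) suffices. If $m_+>L$, we are also done.

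Otherwise Proposition 4.1 applies, and $\theta\le\theta_0$. Since $1/\theta\le L\le\varepsilon^{-2}\le2^b$, we have $\log(2\kappa/\theta^2)\le Cb$, with $C$ independent of $c_2$. Also $N\theta=2\pi N^2/L\ge2\pi b/c_2$. So Proposition 4.2 applies when $c_2$ is a small enough absolute constant. Proposition 4.3 then gives
$$(N/10)^2\le2\cdot\frac2\theta\cdot m_+\cdot16N\theta^2 .$$
Thus $m_+\ge cN/\theta\ge cL$. ∎

### 4.1 Shorter horizons

A clock can count $H$ steps exactly with about $H$ coordinates. To force a larger dimension at short horizons, we must therefore vary the rewards. We do so on several nested time scales.

**Proposition 4.4 (Accumulated rounding).** *If $b^4\le H\le\varepsilon^{-2}b^{-4}$, then $m_{\rm st}\ge c\,b^{-6}\sqrt H/\varepsilon$.*

*Proof of Theorem 3.4.* The upper bound is in Section 3.1. The lower bound follows from (3) if $H<b^4$, from Theorem 3.3 if $H>\varepsilon^{-2}b^{-4}$, and from Proposition 4.4 otherwise. ∎

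## 5 Related work

The closest work in reinforcement learning is by Bringas Miranda et al. (2026). They show that $m$ moments give $W_1$ error $O(1/m)$, and prove a horizon-dependent lower bound for one competitor, midpoint-quantile dynamic programming. They also note that their moment budget is the square root of the number of atoms used by Rowland et al. (2024), which compares two sufficient budgets. Our results determine how much of that gap is unavoidable, for every stochastic linear update.

Vinayak et al. (2019) prove matching upper and lower bounds for recovering a binomial mixing distribution from samples, with the same trade-off between dimension and precision. Their lower bound concerns Bernstein features alone. Theorem 3.3 shows that, at long horizons, no other non-negative scheme does better.

Costs of positivity are classical elsewhere. Examples include monotone difference schemes (Godunov, 1959), the variance of phase-type distributions (Aldous & Shepp, 1987), and positive realisations of linear systems (Benvenuti & Farina, 2004). A variance bound does not settle our question, because a decoder can deconvolve the noise. The proof of Proposition 4.3 uses, in matrix form, Foster's theorem and the triangle inequality for effective resistance (see Tetali, 1991). Proposition 4.4 treats a stochastic scheme as a streaming algorithm that adds numbers. Tracking conditional expectations given its memory state is in the spirit of Braverman et al. (2020).

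## 6 Conclusion

At logarithmic precision and long horizons, negative Bellman coefficients reduce the number of features almost quadratically. Without them, Bernstein features are optimal up to constants at long horizons. Among stochastic schemes, categorical dynamic programming is optimal up to a power of $b$ at every horizon. We have not optimised that power, and we do not know whether Theorem 3.4 extends to all non-negative schemes. The bounds are worst-case over MRPs, and do not cover non-linear updates or coefficients adapted to a particular MRP.

## A Proofs

Unmarked norms are Euclidean, and inequalities between vectors are entrywise.

### A.1 Proof of Proposition 4.1

Take an accurate non-negative scheme of dimension $m\le L$. Let $k=\lfloor H/L\rfloor$, $A=B_1^k$ and $u=Au_0$. For $n\ge0$, the word of $k(n+1)$ ones has sketch $A^nu\in[0,1]^m$ and return $g_n=1-\gamma^{k(n+1)}$. Since $H/2\le kL\le H$, we have $\gamma^k=e^{-\beta/L}$ with $\beta\in[1/2,2]$. Hence
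$$g_{n+1}-g_n\ge c/L\qquad(0\le n<L).\tag{4}$$

**Rescaling.** Let $\rho=e^{-1/L}$ and $q=(1-\rho)\sum_{n\ge0}\rho^nA^nu\in[0,1]^m$. Every $A^nu$ vanishes on the coordinates where $q$ vanishes, so we may delete those coordinates. We then have $q>0$ and $\rho Aq\le q$. Define
$$\ell=\sum_{n\ge0}(\rho^2A^\top)^n(1/q),$$
where $1/q$ is taken entrywise. The sum converges because $\ell^\top q\le m/(1-\rho)$. It satisfies $\ell\ge1/q$ and $\rho^2A^\top\ell\le\ell$. Set
$$D=\operatorname{diag}\big(\sqrt{\ell_i/q_i}\big),\qquad P=\rho^2DAD^{-1},\qquad w=Dq,\qquad y=D(Au-u).$$
Since $Dw=\ell$, we get $Pw\le\rho w$ and $P^\top w\le w$. So $P$ is balanced. Note also that $D_{ii}\ge1/q_i\ge1$.

**Largest singular value.** Both $u$ and $Au$ are at most $CLq$, so $\|y\|\le CL\|w\|$. Moreover $\|w\|^2=\ell^\top q\le CL^2$, and $\|(\zeta_jI-P)^{-1}\|\le(1-\sqrt\rho)^{-1}\le CL$. Each column of $V$ thus has norm at most $CL^3$, and $\|V\|^2\le CL^7$.

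**Smallest singular value.** Fix a unit vector $v\in\mathbb C^N$, and put
$$p(t)=\operatorname{Re}\sum_jv_je^{-2\pi\mathrm ij(t+1)/L},\qquad F(n)=\rho^{2n}p(n),\qquad\xi=\sum_{n\ge0}F(n)(\delta_{n+1}-\delta_n).$$
Expanding the resolvents gives
$$\operatorname{Re}(Vv)=D\sum_{n\ge0}\xi(n)A^nu.\tag{5}$$
The signed measure $\xi$ has total mass zero. Write its Jordan decomposition as $\xi=M(\alpha_+-\alpha_-)$, with $\alpha_\pm$ probability measures. Orthogonality gives $\sum_{n<L}p(n)^2=L/2$. Since $F(n)=\xi(\{n+1,n+2,\dots\})$, it follows that $M\ge\max_n|F(n)|\ge c$.

We next bound $M$ above in terms of $\sigma=\sum_{n<L}|p(n)|$. The function $p$ has period $L$ and angular frequencies at most $3\theta\le1/2$. Bernstein's inequality in $L^1$ gives
$$\int_0^L|p'|\le3\theta\int_0^L|p|\le3\theta\Big(\sigma+\int_0^L|p'|\Big),$$
so $\int_0^L|p'|\le6\theta\sigma$. We have $2M=|F(0)|+\sum_n|F(n+1)-F(n)|$ and $F(n)\to0$. Summing over periods therefore yields
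$$M\le\sum_{n\ge0}|F(n+1)-F(n)|\le C\Big(\int_0^L|p'|+\frac\sigma L\Big)\le C\theta\sigma .$$
By (4), the return distributions induced by $\alpha_\pm$ are at $W_1$ distance
$$\frac1M\sum_{n\ge0}|F(n)|(g_{n+1}-g_n)\ge\frac{c\sigma}{ML}\ge\frac cN .$$
Choose $c_1$ so that this exceeds $4\varepsilon$. Apply (2) to finite truncations of $\alpha_\pm$ and pass to the limit. This gives $\|\sum_n\xi(n)A^nu\|_\infty\ge2^{-b}M$. By (5), $\|Vv\|\ge c2^{-b}$, and so $\kappa\le C4^bL^7$. ∎

**Relative errors.** To obtain the extension in Remark 3.5, average each of $\alpha_\pm$ with the geometric law $(1-\rho)\rho^n$. The $W_1$ distance still exceeds $2\varepsilon$, and both sketches are now at least $q/2$. Accuracy under relative errors forces $|\sum_n\xi(n)(A^nu)_i|\ge2^{-b}Mq_i$ for some retained coordinate $i$. Since $D_{ii}\ge1/q_i$, the same bound on $\|Vv\|$ follows. The proof of (3) and the upper bounds are unaffected.

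### A.2 Proof of Proposition 4.2

**A compression of $P$.** Let $Z=\operatorname{diag}(\zeta_j)$ and $W=\{Vv:\mathbf1^\top v=0\}$, a space of dimension $N-1$. Let $\Pi_0$ be the orthogonal projection onto $W$, and let $K=\Pi_0P|_W$. Since $PV=VZ-y\mathbf1^\top$, the matrix $P$ maps $W$ into the range of $V$. Therefore $P|_W-K=(I-\Pi_0)P|_W$ has rank at most one and norm at most one.

Put $\Gamma=V^*V$ and $a=\Gamma^{-1}\mathbf1/(\mathbf1^\top\Gamma^{-1}\mathbf1)$. Then $Va\perp W$, $\mathbf1^\top a=1$ and $\|a\|_1\le\kappa$. In the coordinates $v$, the map $K$ is the restriction of $(I-a\mathbf1^\top)Z$ to the hyperplane $\mathbf1^\top v=0$. That matrix maps all of $\mathbb C^N$ into the hyperplane, so its characteristic polynomial is $z\det(z-K)$. The matrix determinant lemma now gives
$$h(z):=\sum_j\frac{a_j}{z-\zeta_j}=\frac{\det(z-K)}{\prod_j(z-\zeta_j)} .$$

**Locating its eigenvalues.** For $t>0$, consider the filled ellipse
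$$E_t=\Big\{1+x_1+\mathrm i\big(\tfrac52\theta+x_2\big):\frac{x_1^2}{\sinh^2t}+\frac{x_2^2}{\cosh^2t}\le\tfrac94\theta^2\Big\}.$$
The map $z(s)=1+\frac52\mathrm i\theta+\frac34\mathrm i\theta(s+1/s)$ sends $\{|s|>e^t\}$ conformally onto the complement of $E_t$.

The nodes $\zeta_j$ have arguments in $(2\theta,3\theta]$. A point within $\theta^2/2$ of a node therefore has $|x_1|\le5\theta^2$ and $|x_2|\le\theta$, and lies in the interior of $E_{5\theta}$. Thus $(z-1)h(z)$ is holomorphic outside $E_{5\theta}$ and bounded by $2\kappa/\theta^2$ on its boundary. It equals 1 at infinity. Jensen's formula in the variable $e^{5\theta}/s$ bounds its number of zeros outside $E_{10\theta}$ by
$$\frac{\log(2\kappa/\theta^2)}{5\theta}\le\frac N5 .$$

For small $\theta_0$, the hypothesis also gives $N\theta\ge20$. Hence $n\le N/10$, and at least $N-1-N/5\ge N/2$ eigenvalues of $K$, counted with multiplicity, lie in $E_{10\theta}$.

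Each such eigenvalue $\lambda$ has $|1-\operatorname{Re}\lambda|\le16\theta^2$. It also has the form $1+\mathrm i\varphi\theta+O(\theta^2)$ with $\varphi\in[1,4]$, so $\lambda^n=e^{\mathrm i\varphi}+O(\theta)$. As $\cos\varphi\le\cos1<0.55$, we get $\operatorname{Re}(1-\lambda^n)\ge2/5$ for small $\theta_0$.

**The projection.** Let $\Pi$ be the orthogonal projection onto the sum of the generalised eigenspaces of $K$ for these eigenvalues. Then $\operatorname{tr}\Pi(I-P)=\sum_\lambda(1-\lambda)$, which gives the first inequality. On $W$,
$$P^n-K^n=\sum_{l=0}^{n-1}P^l(P-K)K^{n-1-l},$$
and each summand has rank and norm at most one. Hence $|\operatorname{tr}\Pi P^n-\sum_\lambda\lambda^n|\le n$. It follows that $\operatorname{Re}\operatorname{tr}\Pi(I-P^n)\ge N/5-n\ge N/10$. ∎

### A.3 Proof of Proposition 4.3

Let $S_n=I-\frac12(P^n+(P^n)^\top)$ and $S=S_1$. Since $\|P\|<1$, we have $0\prec S_n\preceq2I$. We first show that
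$$\tau_n:=\operatorname{tr}(S^{-1}S_n)=\operatorname{tr}\big(S^{-1}(I-P^n)\big)\le nm.\tag{6}$$

Consider the Markov chain that moves from $i$ to $j$ with probability $(P_{ij}+P_{ji})w_j/(2w_i)$. These probabilities sum to less than one, and we send the remainder to an absorbing state 0. Define the symmetric function $g(i,j)=(S^{-1})_{ij}/(w_iw_j)$, and set it to zero if either argument is 0. For $j\ne0$, the quantity $w_j^2g(i,j)$ is the expected number of visits to $j$ from $i$.

Fix $j\neq0$, and let $h_i$ be the probability of hitting $j$ from $i$. The strong Markov property gives $g(i,j)=h_ig(j,j)$ and $g(k,i)\ge h_kg(j,i)$. So for all $i,k\in\{0,\dots,m\}$,
$$g(j,j)-g(k,j)-g(j,i)+g(k,i)\ge g(j,j)(1-h_k)(1-h_i)\ge0.\tag{7}$$

Because $P$ is balanced, the weights $P_{jk}w_k/w_j$ over $k$ sum to at most one, as do the weights $(P^n)_{ij}w_i/w_j$ over $i$. Complete both to probability distributions by adding mass at 0. The $j$-th diagonal entry of $(I-P)S^{-1}(I-P^n)$ equals $w_j^2$ times the average of the left side of (7) under their product. Therefore
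$$\tau_1+\tau_n-\tau_{n+1}=\operatorname{tr}\big((I-P)S^{-1}(I-P^n)\big)\ge0 .$$
Since $\tau_1=m$, induction gives (6).

Finally, Cauchy–Schwarz in the Frobenius norm and $S_n^2\preceq2S_n$ give
$$(\operatorname{tr}\Pi S_n)^2\le\|\Pi S^{1/2}\|_F^2\,\|S^{-1/2}S_n\|_F^2=\operatorname{tr}(\Pi S)\operatorname{tr}(S^{-1}S_n^2)\le2nm\operatorname{tr}(\Pi S).$$
This is the claim, because $\operatorname{tr}\Pi S_n=\operatorname{Re}\operatorname{tr}\Pi(I-P^n)$. ∎

### A.4 Proof of Proposition 4.4

Take an accurate stochastic scheme of dimension $m$. The hypotheses imply $\varepsilon\le b^{-4}$ and $\log_2H\le b/6$.

**Scales.** Let $n$ be the largest power of two at most $H/2$, so that $\gamma^n\ge1/2$. Let $k_0$ be the largest power of two at most $n/(512b)$. In this proof, set
$$N=\Big\lfloor\frac{k_0}{60H\varepsilon}\Big\rfloor\ge\frac c{b\varepsilon},\qquad\theta=\frac{2\pi N}{k_0}\in\Big[\frac c{H\varepsilon},\frac1{9H\varepsilon}\Big].$$
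The frequency $\omega$ ranges over the $N$ values $2\pi l/k_0$ with $N<l\le2N$. Thus $\theta<\omega\le2\theta$.

Let $\alpha=\min\{1,1/(16\theta)\}$, and let $k_1$ be the largest power of two at most $1/(16\theta\alpha)$. Then $1/32<\alpha\theta k_1\le1/16$. If $k_j=2^e>1$, put $k_{j+1}=2^{\lfloor e/2\rfloor}$. Stop at the first $J\ge1$ with $k_J=1$. These scales have the following properties:

- $2k_{j+1}$ divides $k_j$ for $0\le j<J$;
- $k_j\le2k_{j+1}^2$ for $1\le j<J$;
- $2^J\le b$, and $\alpha=1$ if $J>1$.

**A random word.** A *level-$j$ block* is a random sequence of length $2k_j$. Its first half is constant, equal to $\xi$ if $j=0$ and to $\alpha\xi$ otherwise. Here $\xi$ is a fresh uniform variable on $\{0,1/Q,\dots,(Q-1)/Q\}$, and $Q>4N$ is a sufficiently large integer. Its second half consists of $k_j/(2k_{j+1})$ independent level-$(j+1)$ blocks, or is zero if $j=J$.

Concatenate independent level-0 blocks to form $\Delta_1,\dots,\Delta_n$. Let $Z_t=\sum_{s\le t}\Delta_s$ and $R_t=\gamma^t\Delta_t$. The word $(R_1,\dots,R_n)$ has return $\gamma^nZ_n/H$.

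Draw $M_0\in\{1,\dots,m\}$ from $u_0$, and draw $M_t$ from column $M_{t-1}$ of $B_{R_t}$. Given the word, the law of $M_n$ is its sketch. Let $\mathcal F_t$ be the history of $\Delta$ and $M$ up to time $t$, and define
$$F_t(\omega)=\mathbb E[e^{\mathrm i\omega Z_t}\mid M_t],\qquad a_t(\omega)=\mathbb E|F_t(\omega)|^2 .$$

Suppose $s$ is an endpoint of a block of any level. The later increments are then independent of $\mathcal F_s$, and the future depends on $\mathcal F_s$ only through $M_s$. So for $t\ge s$ we have $F_t=\mathbb E[e^{\mathrm i\omega(Z_t-Z_s)}F_s\mid M_t]$, and
$$\mathbb E\big|F_t-e^{\mathrm i\omega(Z_t-Z_s)}F_s\big|^2=a_s-a_t.\tag{8}$$
In particular, $a_t$ is non-increasing along block endpoints, starting from $a_0=1$.

**Every frequency survives.** Averaging over the first $\xi$ gives $\mathbb Ee^{\mathrm i\omega Z_n}=\mathbb Ee^{2\mathrm i\omega Z_n}=0$. Reweighting the law of the word by $1\pm\cos\omega Z_n$ therefore gives two probability laws, under which the means of $\cos\omega Z_n$ differ by 1. As a function of the return, $\cos\omega Z_n$ is $4\theta H$-Lipschitz. So the two return distributions are more than $2\varepsilon$ apart. Their sketches differ by at most $2\mathbb E|F_n(\omega)|$ in each coordinate, and (2) gives $a_n(\omega)\ge4^{-b}$.

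**Blocks with small loss.** Define the loss of a block $(s,t]$ as $N^{-1}\sum_\omega\log(a_s/a_t)$. The losses of the level-0 blocks sum to at most $2b$. The losses of the blocks directly inside a given block sum to at most its own loss. By repeated averaging, there are nested blocks of levels $0,\dots,J$, at deterministic positions, with losses at most
$$\lambda_j=2^{j+2}bk_j/n .$$
Let $s_j$ be the start of the chosen level-$j$ block, and let $t=s_{J+1}$ be the end of the innermost one. Define
$$Y_s=\big(F_s(\omega)/\sqrt{a_{s_0}(\omega)}\big)_\omega\in\mathbb C^N,\qquad D(z)=\operatorname{diag}(e^{\mathrm i\omega z}).$$
From (8), monotonicity and $1-x\le\log(1/x)$, we obtain
$$\mathbb E\|Y_t-D(Z_t-Z_{s_j})Y_{s_j}\|^2\le N\lambda_j,\qquad\mathbb E\|Y_t\|^2\ge N(1-\lambda_0).$$

Put $\delta_j^2=2^{j+3}\lambda_j$, so that $\delta_0\le1/4$. Let $\mathcal G$ be the event that
$$\|Y_t-D(Z_t-Z_{s_j})Y_{s_j}\|\le\delta_j\|Y_t\|\qquad\text{for all }0\le j\le J .$$
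Then $\mathbb E[\|Y_t\|^2;\mathcal G^c]\le\sum_jN\lambda_j/\delta_j^2\le N/4$. Hence
$$\mathbb E[\|Y_t\|^2;\mathcal G]\ge N/2.\tag{9}$$

**Each coordinate contributes little.** Fix $i\in\{1,\dots,m\}$, and suppose $Y_t$ takes the value $y\ne0$ on $\{M_t=i\}$. We show that $\mathcal G\cap\{M_t=i\}$ implies an unlikely event $\mathcal A_j\in\mathcal F_{s_{j+1}}$ at each level $j$. Note first that
$$0\le Z_t-Z_{s_j}\le2\alpha k_j\le1/(8\theta)\qquad(1\le j\le J).$$

*Level 0.* The last display gives $\|D(Z_t-Z_{s_1})-I\|\le1/4$. So on $\mathcal G\cap\{M_t=i\}$, the vector $v=D(Z_{s_1}-Z_{s_0})Y_{s_0}$ is within $\|y\|/2$ of $y$. This implies
$$\mathcal A_0=\{|\langle y,v\rangle|\ge\|y\|^2/2\}.$$
Averaging over the $\xi$ of the level-0 block cancels the cross terms between distinct frequencies. Each coordinate of $Y_{s_0}$ has second moment 1, so $\mathbb E|\langle y,v\rangle|^2=\|y\|^2$. Thus $\mathbb P(\mathcal A_0)\le4/\|y\|^2$.

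*Levels $1,\dots,J$.* For $z,z'\in[0,1/(8\theta)]$, we have
$$\|D(-z)y-D(-z')y\|\ge\tfrac12\theta|z-z'|\,\|y\|.$$
So on $\mathcal G\cap\{M_t=i\}$, the increment $Z_t-Z_{s_j}$ lies in an interval of length $4\delta_j/\theta$ determined by $y$ and $Y_{s_j}$. For $1\le j<J$, the hypothesis $H\varepsilon^2\le b^{-4}$ gives
$$\delta_j^2/\theta^2\le Cb^3H\varepsilon^2k_j\le k_j/2\le k_{j+1}^2 .$$
Consequently $Z_{s_{j+1}}-Z_{s_j}$ lies in an $\mathcal F_{s_j}$-measurable interval, of length $6k_{j+1}$ if $j<J$ and of length $4\delta_J/\theta$ if $j=J$. Let $\mathcal A_j$ be the event that it lies in this interval.

This increment is $\alpha k_j\xi$ plus other terms, where $\xi$ is independent of $\mathcal F_{s_j}$ and those terms jointly. For large $Q$, therefore,
$$\mathbb P(\mathcal A_j\mid\mathcal F_{s_j})\le\frac{8k_{j+1}}{k_j}\quad(1\le j<J),\qquad\mathbb P(\mathcal A_J\mid\mathcal F_{s_J})\le\frac{8\delta_J}{\alpha\theta k_J}.$$

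**Counting coordinates.** Condition successively. The product telescopes, giving
$$\|y\|^2\,\mathbb P(\mathcal G,\,M_t=i)\le\frac{4\cdot8^J\delta_J}{\alpha\theta k_1}\le C\,16^J\sqrt{b/H}.$$
Sum this over the $m$ values of $i$ and compare with (9). Since $16^J\le b^4$ and $N\ge c/(b\varepsilon)$, we conclude that
$$m\ge cN\,16^{-J}\sqrt{H/b}\ge c\,b^{-11/2}\sqrt H/\varepsilon .\qquad∎$$
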